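\documentclass[11pt]{article}
\usepackage[utf8]{inputenc}
\usepackage{amsmath, amsthm, amssymb}
\usepackage{enumitem}
\usepackage{hyperref}

\theoremstyle{definition}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{remark}[theorem]{Remark}

\newcommand{\E}{\mathbb{E}}
\newcommand{\R}{\mathbb{R}}
\DeclareMathOperator{\Lip}{Lip}

\title{A Short Proof of the Matrix Deviation Inequality\\ for the $\ell_p$-Norm}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}

\maketitle

\begin{abstract}
Sheu and Wang proved a uniform deviation inequality for $\|Ax\|_p$, where $1\le p<\infty$ and $A$ has i.i.d.\ mean-zero, unit variance, sub-Gaussian entries. We give a short proof of their theorem, with a slightly better dependence on the law of the entries. The increments of the deviation process are bounded by integrating its directional derivative along a segment, and an elementary inequality bounds this derivative by the errors of three sample means.
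\end{abstract}

\tableofcontents

\section{Introduction}

A matrix deviation inequality bounds the distance between the norm of $Ax$ and its typical value, simultaneously for all $x$ in a set $T\subseteq\R^n$. The bound is expressed through the Gaussian complexity
\[
\gamma(T)=\E\sup_{x\in T}|\langle g,x\rangle|,\qquad g\sim N(0,I_n).
\]
The model result concerns Gaussian matrices. It is essentially due to Schechtman \cite{Schechtman}; see \cite[Theorem 11.1.5]{V} for this form.

\begin{theorem}\label{gaussian}
If $A\in\R^{m\times n}$ has independent standard Gaussian entries and $f:\R^m\to\R$ is subadditive and positively homogeneous, then
\[
\E\sup_{x\in T}\bigl|f(Ax)-\E f(Ax)\bigr|\le C\Lip(f)\,\gamma(T),
\]
where $\Lip(f)$ is the Lipschitz constant of $f$ for the Euclidean distance.
\end{theorem}

Schechtman's argument depends on rotation invariance. For sub-Gaussian matrices, Liaw, Mehrabian, Plan and Vershynin \cite{LMPV} proved the inequality with $f=\|\cdot\|_2$, and Jeong, Li, Plan and Y{\i}lmaz \cite{JLPY} found its optimal dependence on the sub-Gaussian parameter. Sheu and Wang \cite{SW} obtained it for $f=\|\cdot\|_p$ with any $1\le p<\infty$. For applications, see \cite[Chapters 9 and 11]{V}, and see Abdalla and Vershynin \cite{AV} for the use of an $\ell_p$ deviation inequality in the concentration of simple random tensors.

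\paragraph{Main Results.}
The purpose of this paper is to give a short proof of the theorem of Sheu and Wang, in the form below. Throughout, $c,C$ are positive absolute constants and $c_p,C_p$ are positive constants depending only on $p$. Their values may change from line to line. We write
\[
L=\Lip(\|\cdot\|_p)=m^{\max\{1/p-1/2,\,0\}}.
\]

\begin{theorem}\label{main}
Let $1\le p<\infty$. Suppose that $A\in\R^{m\times n}$, with rows $A_1,\dots,A_m$, has i.i.d.\ entries of mean zero and variance one, and that $K=\|A_{1,1}\|_{\psi_2}<\infty$. Then, for every nonempty $T\subseteq\R^n$,
\begin{equation}\label{goal}
\Bigl\|\sup_{x\in T}\bigl|\|Ax\|_p-m^{1/p}\|A_1x\|_{L^p}\bigr|\Bigr\|_{\psi_2}
\le C_p\,\kappa\,L\,\gamma(T),
\end{equation}
where
\[
\kappa=
\begin{cases}
K^p\|A_{1,1}\|_{L^p}^{-p},&\text{if }1\le p\le2,\\
K^{p+1},&\text{if }2<p<\infty.
\end{cases}
\]
The same bound holds with the centering $\E\|Ax\|_p$ in place of $m^{1/p}\|A_1x\|_{L^p}$.
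\end{theorem}

As in \cite{SW}, a Johnson--Lindenstrauss lemma follows. The distortion is governed by the constants in the norm comparison (\ref{equiv}) below, namely
\begin{equation}\label{dD}
(d_p,D_p)=
\begin{cases}
(c_p\|A_{1,1}\|_{L^p},\,1),&\text{if }1\le p<2,\\
(1,1),&\text{if }p=2,\\
(1,\,C_pK),&\text{if }2<p<\infty.
\end{cases}
\end{equation}

\begin{corollary}\label{JL}
Let $A$ be as in Theorem \ref{main}, let $T\subseteq\R^n$ have $N\ge2$ points, and let $0<\epsilon<1$. With probability at least
\[
1-2\exp\Bigl(-c_p\,\frac{\epsilon^2d_p^2\,m^{\min\{1,2/p\}}}{\kappa^2\log N}\Bigr),
\]
all $x,y\in T$ satisfy
\[
(1-\epsilon)d_p\|x-y\|_2\le m^{-1/p}\|A(x-y)\|_p\le(1+\epsilon)D_p\|x-y\|_2.
\]
\end{corollary}

\begin{remark}
In \cite[Theorem 1.2]{SW}, the factor $\kappa$ is replaced by $K^p\|A_{1,1}\|_{L^p}^{-(p+2)}$ for $p\le2$ and by $K^{p+2}$ for $p>2$. Since $K\ge1$, and $\|A_{1,1}\|_{L^p}\le1$ for $p\le2$, Theorem \ref{main} contains that result in full.
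\end{remark}

\paragraph{Heuristics.}
Like \cite{Schechtman,LMPV,SW}, we use Talagrand's majorizing measure theorem to reduce the problem to showing that
\[
R_x=\|Ax\|_p-m^{1/p}\|A_1x\|_{L^p}
\]
has sub-Gaussian increments. The work lies in this increment bound. Following the scheme of \cite{LMPV}, Sheu and Wang estimate $R_x-R_y$ three times: for $y=0$, for two unit vectors, and for general vectors. The first two estimates rely on concentration theorems for $\alpha$-sub-exponential variables \cite{GSS,Sambale}. The third requires a reverse triangle inequality, which they prove by a geometric study of the unit ball of $x\mapsto\|A_1x\|_{L^p}$.

We replace the three estimates by a single estimate for the directional derivative of $R$. Because $R$ is positively homogeneous, its derivative at $z$ in the direction $h$ does not change when $z$ is rescaled. Hence $z$ and $h$ can be normalized \emph{separately}, which cannot be done for the two endpoints of an increment. After this normalization the derivative is controlled by the errors of three sample means (Lemma \ref{numeric}), and one comparison with Gaussian variables bounds these errors for all $p\ge1$ (Lemma \ref{means}). No special positions of $x$ and $y$, exceptional events, or geometric arguments are needed, and neither Theorem \ref{gaussian} nor the results of \cite{GSS,Sambale} are used.

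\section{Sub-Gaussian Random Variables}

\begin{definition}
A random variable $X$ is sub-Gaussian if the norm
\[
\|X\|_{\psi_2}=\inf\{t>0:\E\exp(X^2/t^2)\le2\}
\]
is finite.
\end{definition}

We use the following textbook facts.

\begin{proposition}\label{facts}
\leavevmode
\begin{enumerate}[label=(\alph*)]
\item \cite[Proposition 2.5.2]{V} Up to absolute constant factors, $\|X\|_{\psi_2}$ equals $\sup_{q\ge1}q^{-1/2}\|X\|_{L^q}$. By monotonicity of $L^q$-norms, it is enough to take even integers $q\ge2$. Moreover, $\mathbb{P}(|X|\ge t)\le2\exp(-t^2/\|X\|_{\psi_2}^2)$ for $t>0$.
\item \cite[Proposition 2.6.1]{V} Independent mean-zero sub-Gaussian variables satisfy $\|\sum_jX_j\|_{\psi_2}^2\le C\sum_j\|X_j\|_{\psi_2}^2$.
\item (Marcinkiewicz--Zygmund \cite[Section 10.3]{CT}) Independent mean-zero variables in $L^p$, $p\ge1$, satisfy $\E|\sum_jX_j|^p\ge c_p\E(\sum_jX_j^2)^{p/2}$.
\item (Gaussian concentration \cite[Theorem 5.2.2]{V}) If $g\sim N(0,I_m)$ and $f:\R^m\to\R$ is Lipschitz, then $\|f(g)-\E f(g)\|_{\psi_2}\le C\Lip(f)$.
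\end{enumerate}
\end{proposition}

\section{Proofs}

\subsection{Proof of Theorem \ref{main}}

Introduce a deterministic norm and its empirical counterpart,
\[
\|x\|=\bigl(\E|A_1x|^p\bigr)^{1/p},\qquad
F(x)=\Bigl(\frac1m\sum_{i=1}^m|A_ix|^p\Bigr)^{1/p},
\]
so that $R_x=m^{1/p}(F(x)-\|x\|)$. We need two properties of $\|\cdot\|$.

\begin{enumerate}[label=(\alph*)]
\item As observed in \cite{SW}, with $d_p\le1$ and $D_p$ as in (\ref{dD}),
\begin{equation}\label{equiv}
d_p\|x\|_2\le\|x\|\le D_p\|x\|_2.
\end{equation}
Indeed, $\|A_1x\|_{L^2}=\|x\|_2$, and $\|A_1x\|_{\psi_2}\le CK\|x\|_2$ by Proposition \ref{facts}(b). This gives everything except the lower bound for $p<2$. For that bound, let $\|x\|_2=1$. By Proposition \ref{facts}(c) and the concavity of $t\mapsto t^{p/2}$,
\[
\|x\|^p\ge c_p\E\Bigl(\sum_jx_j^2A_{1,j}^2\Bigr)^{p/2}
\ge c_p\sum_jx_j^2\,\E|A_{1,j}|^p=c_p\|A_{1,1}\|_{L^p}^p.
\]
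\item Put $M=K/d_p$. Since $1+K^{-2}\le\E\exp(A_{1,1}^2/K^2)\le2$, we have $M\ge K\ge1$. Also $\|A_1x\|_{\psi_2}\le CM\|x\|$ by (\ref{equiv}), and so
\begin{equation}\label{moments}
\bigl\||A_1x|^p\bigr\|_{L^k}=\|A_1x\|_{L^{pk}}^p\le C_pM^pk^{p/2}
\qquad\text{if }\|x\|=1,\ k\ge1.
\end{equation}
\end{enumerate}

The passage from increments to suprema is made by Talagrand's theorem.

\begin{proposition}\label{Talagrand}
Let $T\subseteq\R^n$ be bounded with $0\in T$. Let $(Z_x)_{x\in T}$ be a process with continuous paths such that $Z_0=0$ and $\|Z_x-Z_y\|_{\psi_2}\le\Lambda\|x-y\|_2$ for all $x,y\in T$. Then
\[
\Bigl\|\sup_{x\in T}|Z_x|\Bigr\|_{\psi_2}\le C\Lambda\gamma(T).
\]
\end{proposition}

This is the tail form of the majorizing measure theorem, as stated in \cite[Theorem 4.1]{LMPV}, combined with $\operatorname{diam}(T)\le\sqrt{2\pi}\,\gamma(T)$.

In Lemma \ref{increments} we prove that
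\begin{equation}\label{inc}
\|R_x-R_y\|_{\psi_2}\le C_pM^pL\,\|x-y\|\qquad\text{for all }x,y\in\R^n.
\end{equation}
This implies Theorem \ref{main}. We may assume that $T$ is bounded, since otherwise $\gamma(T)=\infty$. By (\ref{equiv}) and (\ref{inc}), Proposition \ref{Talagrand} applies to $R$ on $T\cup\{0\}$ with $\Lambda=C_pM^pD_pL$. Adding $0$ does not change $\gamma(T)$, and $M^pD_p\le C_p\kappa$, so (\ref{goal}) follows. For the other centering, let $Z=\sup_{x\in T}|R_x|$. For $x\in T$ we have
\[
\bigl|\|Ax\|_p-\E\|Ax\|_p\bigr|=|R_x-\E R_x|\le Z+\E Z,
\]
and $\|Z+\E Z\|_{\psi_2}\le2\|Z\|_{\psi_2}$ by Jensen's inequality.

\subsubsection{Step 1: Sample Means}

Moment bounds of the next type are well known; see \cite{Latala} for sharp ones. We give a direct proof by the standard device of comparison with functions of Gaussian variables (compare \cite{AW}).

\begin{lemma}\label{means}
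Let $\xi_1,\dots,\xi_m$ be independent, with $\|\xi_i\|_{L^k}\le Bk^{p/2}$ for all $k\ge1$. Let $q\ge2$ be an even integer and $\tau=\sqrt q\,L\,m^{-1/p}$. Then
\[
\Bigl\|\frac1m\sum_{i=1}^m(\xi_i-\E\xi_i)\Bigr\|_{L^q}\le C_pB\,(\tau+\tau^p).
\]
\end{lemma}

\begin{proof}
Let $(\xi_i')$ be an independent copy of $(\xi_i)$, let $g\sim N(0,I_m)$, and put $G_i=\operatorname{sgn}(g_i)|g_i|^p$. Since $\|g_i\|_{L^r}\ge c\sqrt r$ for $r\ge1$, we have $\|\xi_i-\xi_i'\|_{L^k}\le C_pB\|G_i\|_{L^k}$ for all $k\ge1$. Hence
\[
\Bigl\|\sum_i(\xi_i-\E\xi_i)\Bigr\|_{L^q}
\le\Bigl\|\sum_i(\xi_i-\xi_i')\Bigr\|_{L^q}
\le C_pB\Bigl\|\sum_iG_i\Bigr\|_{L^q}.
\]
The first inequality is Jensen's. For the second, expand the $q$th powers and compare term by term: by symmetry, only products of even moments survive.

Write $g_+$ for the coordinatewise positive part of $g$, and let $W=\|g_+\|_p$. Its mean $\mu$ is at most $(\E\|g\|_p^p)^{1/p}\le C_pm^{1/p}$. As $W$ is an $L$-Lipschitz function of $g$, Proposition \ref{facts}(a) and (d) give
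\[
\|W-\mu\|_{L^{pq}}\le CL\sqrt{pq}=C_pm^{1/p}\tau.
\]
Finally, $\sum_iG_i=\|g_+\|_p^p-\|(-g)_+\|_p^p$ is a difference of two variables, each distributed as $W^p$. By the triangle inequality and the mean value theorem,
\begin{align*}
\Bigl\|\sum_iG_i\Bigr\|_{L^q}\le2\|W^p-\mu^p\|_{L^q}
&\le C_p\bigl\|\mu^{p-1}|W-\mu|+|W-\mu|^p\bigr\|_{L^q}\\
&\le C_p\,m\,(\tau+\tau^p).\qedhere
\end{align*}
\end{proof}

\subsubsection{Step 2: An Inequality for Real Numbers}

Concentration of a norm is usually deduced from that of its $p$th power through $|a-1|\le\min\{|a^p-1|,|a^p-1|^{1/p}\}$, as in \cite[Proposition 5.1]{LMPV} and \cite{SW}. The next lemma is an analogue for the derivative of the norm. Large errors are handled by the triangle inequality alone, as in \cite[Lemma 5.4]{LMPV}. When $p=1$, we use the convention $0^0=1$.

\begin{lemma}\label{numeric}
Let $a,b\ge0$, $|u|\le b$ and $|v|\le1$, and put
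\begin{equation}\label{delta}
\delta=|a^p-1|+|b^p-1|+|a^{p-1}u-v|.
\end{equation}
Then $|u-v|\le3\min\{\delta,\delta^{1/p}\}$.
\end{lemma}

\begin{proof}
We have $b\le(1+\delta)^{1/p}\le1+\delta^{1/p}$. If $\delta\ge1$, then $|u-v|\le b+1\le3\delta^{1/p}$. If $\delta<1$, then $|u|\le2$. Since $a^{p-1}$ lies between $1$ and $a^p$,
\[
|u-v|\le|u|\,|1-a^{p-1}|+|a^{p-1}u-v|\le2\delta.\qedhere
\]
\end{proof}

\subsubsection{Step 3: Sub-Gaussian Increments}

\begin{lemma}\label{increments}
For $A$ as in Theorem \ref{main}, inequality (\ref{inc}) holds.
\end{lemma}

\begin{proof}
Let $x\ne y$ and $h=x-y$. By homogeneity we may assume that $\|h\|=1$. Fix an even integer $q\ge2$ and let $\tau=\sqrt q\,L\,m^{-1/p}$.

Both $F$ and $\|\cdot\|$ are seminorms, so they are convex and Lipschitz. Thus the right derivatives
\[
u(z)=\frac{d}{dt}\Big|_{t=0^+}F(z+th),\qquad
v(z)=\frac{d}{dt}\Big|_{t=0^+}\|z+th\|
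\]
exist at every $z\in\R^n$, and
\begin{equation}\label{FTC}
R_x-R_y=m^{1/p}\int_0^1\bigl(u(y+th)-v(y+th)\bigr)\,dt.
\end{equation}
It suffices to prove that
\begin{equation}\label{derivative}
\|u(z)-v(z)\|_{L^q}\le C_pM^p\tau\qquad\text{for every }z\ne0.
\end{equation}
Indeed, $y+th$ vanishes for at most one $t$. Minkowski's integral inequality in (\ref{FTC}) then gives $\|R_x-R_y\|_{L^q}\le C_pM^pL\sqrt q$, which is (\ref{inc}) by Proposition \ref{facts}(a).

Multiplying $z$ by a positive number changes neither $u(z)$ nor $v(z)$, so we may assume that $\|z\|=1$. Put
\[
a=F(z),\qquad b=F(h),\qquad u=u(z),\qquad v=v(z).
\]
The triangle inequality gives $|u|\le b$ and $|v|\le\|h\|=1$, so Lemma \ref{numeric} applies to these four numbers. To estimate the corresponding $\delta$, let
\[
\eta_i=\frac1p\,\frac{d}{dt}\Big|_{t=0^+}|A_iz+tA_ih|^p,
\qquad\text{so that}\qquad
|\eta_i|\le|A_iz|^{p-1}|A_ih|\le|A_iz|^p+|A_ih|^p.
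\]
Differentiating $F(z+th)^p$ and $\|z+th\|^p$ at $t=0^+$ gives
\[
a^{p-1}u=\frac1m\sum_{i=1}^m\eta_i,\qquad v=\E\eta_1.
\]
Differentiation under the expectation is allowed because, for $0<t\le1$, the difference quotients are dominated by $p(|A_1z|+|A_1h|)^p$.

Consequently $a^p-1$, $b^p-1$ and $a^{p-1}u-v$ are the centered sample means of the three i.i.d.\ sequences $(|A_iz|^p)_i$, $(|A_ih|^p)_i$ and $(\eta_i)_i$. By (\ref{moments}), each sequence satisfies the hypothesis of Lemma \ref{means} with $B=C_pM^p$. Therefore
\[
\|\delta\|_{L^q}\le C_pM^p(\tau+\tau^p).
\]
By Lemma \ref{numeric} and Jensen's inequality,
\[
\|u-v\|_{L^q}\le3\min\bigl\{\|\delta\|_{L^q},\ \|\delta\|_{L^q}^{1/p}\bigr\}.
\]
The first term in the minimum is at most $C_pM^p\tau$ when $\tau\le1$, and the second is at most $C_pM\tau$ when $\tau\ge1$. Since $M\ge1$, this proves (\ref{derivative}), and with it the lemma and Theorem \ref{main}.
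\end{proof}

\subsection{Proof of Corollary \ref{JL}}

The deduction is the usual one \cite{LMPV,SW}. The set $S$ of vectors $(x-y)/\|x-y\|$, with $x\ne y$ in $T$, has at most $N^2$ elements. By (\ref{equiv}), each has Euclidean norm at most $1/d_p$, so $\gamma(S)\le Cd_p^{-1}\sqrt{\log N}$. Theorem \ref{main} for $S$, divided by $m^{1/p}$, reads
\[
\Bigl\|\sup_{z\in S}|F(z)-1|\Bigr\|_{\psi_2}
\le C_p\,\kappa\,d_p^{-1}\,m^{-\min\{1/2,1/p\}}\sqrt{\log N}.
\]
By the tail bound in Proposition \ref{facts}(a), the supremum is at most $\epsilon$ with the stated probability. On that event,
\[
(1-\epsilon)\|x-y\|\le F(x-y)\le(1+\epsilon)\|x-y\|\qquad\text{for all }x,y\in T,
\]
and (\ref{equiv}) completes the proof. \qed

\begin{thebibliography}{99}

\bibitem{AV}
Pedro Abdalla and Roman Vershynin.
\newblock On the dimension-free concentration of simple tensors via matrix deviation.
\newblock arXiv:2506.09333, 2025.

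\bibitem{AW}
Rados{\l}aw Adamczak and Pawe{\l} Wolff.
\newblock Concentration inequalities for non-Lipschitz functions with bounded derivatives of higher order.
\newblock {\em Probability Theory and Related Fields}, 162:531--586, 2015.

\bibitem{CT}
Yuan Shih Chow and Henry Teicher.
\newblock {\em Probability Theory: Independence, Interchangeability, Martingales}.
\newblock Springer, third edition, 1997.

\bibitem{GSS}
Friedrich G\"otze, Holger Sambale, and Arthur Sinulis.
\newblock Concentration inequalities for polynomials in $\alpha$-sub-exponential random variables.
\newblock {\em Electronic Journal of Probability}, 26:1--22, 2021.

\bibitem{JLPY}
Halyun Jeong, Xiaowei Li, Yaniv Plan, and \"Ozg\"ur Y{\i}lmaz.
\newblock Sub-Gaussian matrices on sets: optimal tail dependence and applications.
\newblock arXiv:2001.10631, 2020.

\bibitem{Latala}
Rafa{\l} Lata{\l}a.
\newblock Estimation of moments of sums of independent real random variables.
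\newblock {\em Annals of Probability}, 25(3):1502--1513, 1997.

\bibitem{LMPV}
Christopher Liaw, Abbas Mehrabian, Yaniv Plan, and Roman Vershynin.
\newblock A simple tool for bounding the deviation of random matrices on geometric sets.
\newblock In {\em Geometric Aspects of Functional Analysis}, pages 277--299. Springer, 2017.
\newblock Statement numbers refer to arXiv:1603.00897.

\bibitem{Sambale}
Holger Sambale.
\newblock Some notes on concentration for $\alpha$-subexponential random variables.
\newblock arXiv:2002.10761, 2020.

\bibitem{Schechtman}
Gideon Schechtman.
\newblock Two observations regarding embedding subsets of Euclidean spaces in normed spaces.
\newblock {\em Advances in Mathematics}, 200(1):125--135, 2006.

\bibitem{SW}
Yuan-Chung Sheu and Te-Chun Wang.
\newblock Matrix deviation inequality for $\ell_p$-norm.
\newblock arXiv:2012.14082, 2020.

\bibitem{V}
Roman Vershynin.
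\newblock {\em High-Dimensional Probability: An Introduction with Applications in Data Science}.
\newblock Cambridge University Press, first edition, 2018.

\end{thebibliography}

\end{document}
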